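# Eigenvalue asymptotics of data augmentation algorithms for high-dimensional robit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robit regression is a robust model for binary responses, based on the Student's $t$-distribution with $\nu$ degrees of freedom. Its posterior under a normal prior is usually explored with a Data Augmentation (DA) Markov chain. Mukherjee, Khare and Chakraborty proved that the eigenvalues of this chain are summable when $\nu>2$. We determine these eigenvalues up to a polynomial factor. For every $\nu>0$, response vector, proper normal prior and design matrix of rank $r\ge1$, the $j$th eigenvalue is
$$\exp\{-(j/\kappa)^{1/(2r)}+O(\log j)\},$$
where $\kappa$ is an explicit volume. No relation between the sample size and the number of predictors is needed. We also show that the $j$th eigenvalue of the sandwich chain is $O(\exp\{-cj^{2/(3r)}\})$, so the extra step improves the exponent of decay. Finally, if the prior precision matrix is singular and the posterior is proper, the DA chain is never geometrically ergodic.

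**MSC:** 60J05, 60J22, 47B06.

**Keywords:** Markov chain Monte Carlo, robit regression, trace class, Weyl law, sandwich algorithm, geometric ergodicity.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses, and let $X$ be the $n\times p$ design matrix with rows $\mathbf x_1^T,\dots,\mathbf x_n^T$. A few badly misclassified observations can dominate a probit or logistic fit. The robit model [2, 15] limits their influence by using the CDF $F_\nu$ of the Student's $t$-distribution with $\nu$ degrees of freedom. We study its Bayesian version
$$P(Y_i=1\mid\beta)=F_\nu(\mathbf x_i^T\beta),\quad 1\le i\le n,\qquad \beta\sim\mathcal N_p(\beta_a,\Sigma_a^{-1}).\tag{1.1}$$

Expectations under the posterior density $\pi(\beta\mid\mathbf y)$ have no closed form, but the model has a convenient latent representation. Take independent $\lambda_i\sim\mathrm{Gamma}(\nu/2,\nu/2)$ (shape and rate) and $\varepsilon_i\sim\mathcal N(0,1)$. Put $z_i=\mathbf x_i^T\beta+\varepsilon_i/\sqrt{\lambda_i}$ and $Y_i=1_{\{z_i>0\}}$. With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, this leads to the DA chain of Roy [21].

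> **Algorithm 1: One iteration of the robit DA algorithm, from the state $\beta$**
>
> 1. Independently for each $i$, draw $z_i$ from the $t_\nu$ law with location $\mathbf x_i^T\beta$, restricted to $(0,\infty)$ if $y_i=1$ and to $(-\infty,0)$ if $y_i=0$. Then draw $\lambda_i\sim\mathrm{Gamma}\big(\frac{\nu+1}2,\frac{\nu+(z_i-\mathbf x_i^T\beta)^2}2\big)$.
> 2. Draw the next state from $\mathcal N_p\big((X^T\Lambda X+\Sigma_a)^{-1}(X^T\Lambda z+\Sigma_a\beta_a),\,(X^T\Lambda X+\Sigma_a)^{-1}\big)$.

Standard errors for averages along this chain rest on a central limit theorem, which is usually obtained from geometric ergodicity. Roy [21] proved geometric ergodicity for a $g$-prior and a design of full column rank, under an upper bound on $n$. He raised the question of whether it holds for all values of the parameters. Mukherjee, Khare and Chakraborty [17, Theorem 1] proved the stronger *trace class* property, that is, summability of the eigenvalues, for all $X,\mathbf y,\beta_a$, all positive definite $\Sigma_a$, and $\nu>2$. Using [13], they deduced that Roy's sandwich chain has eigenvalues no larger than those of the DA chain, with at least one strict inequality.

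Trace class results are also available for the probit DA chain [4] and for Student's $t$ linear regression [10]. Mixing time bounds are known for probit and logistic DA chains [3, 14]. Those posteriors are log-concave, which the robit posterior need not be. Exact spectra are known in certain conjugate models [7]. For the robit chain, we know of no information on the decay of the eigenvalues $\alpha_j$ beyond [17]. Summability gives $\alpha_j=o(1/j)$, and no lower bound.

Our main result is that, *for every $\nu>0$, $\mathbf y$, $\beta_a$, positive definite $\Sigma_a$ and $X$ of rank $r\geq1$,*
$$j^{-C}e^{-(j/\kappa)^{1/(2r)}}\le\alpha_j\le j^{C}e^{-(j/\kappa)^{1/(2r)}}\qquad(j\ge2),$$
*with an explicit constant $\kappa$.* In particular, every positive power of the eigenvalues is summable. The range of $\nu$ now includes the Cauchy link. That extension alone would be minor, since [17] uses $\nu>2$ only in a tail bound for $F_\nu$; the substance is the two-sided estimate.

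We prove two complements. First, *the eigenvalues of the sandwich chain are eventually smaller than any fixed power of those of the DA chain*. Second, *positive definiteness of $\Sigma_a$ is necessary, even for geometric ergodicity*. This contrasts with the probit DA chain, which is geometrically ergodic under a flat prior whenever the posterior is proper [22]. All our results concern a fixed, arbitrary data set. They do not bound the spectral gap as $n$ or $p$ grows.

The proof starts with the whitening reparametrization of [17]. Instead of bounding the trace, we then count eigenvalues by a volume in phase space, a classical idea for integral operators (see, for example, [23]). The upper bound uses Daubechies' localization operators [6], a standard estimate of their eigenvalue counts [1, 18], and a complex version of the Chapman–Robbins argument [5]. The lower bound uses nearly unbiased estimators of exponential functions of $\beta$, built from the latent variables. The sets that define $\kappa$ are complex analogues of Elfving's set in optimal design [8].

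Section 2 proves the main theorem. Section 3 treats the sandwich chain, and Section 4 treats improper priors. Section 5 evaluates $\kappa$ in a low-dimensional and a high-dimensional setting. Two auxiliary lemmas are proved in the appendices.

## 2 Eigenvalue asymptotics for the DA chain

Algorithm 1 has the strictly positive transition density
$$k(\beta,\beta')=\int_{\mathbb R_+^n}\int_{\mathbb R^n}\pi(\beta'\mid z,\lambda,\mathbf y)\,\pi(z,\lambda\mid\beta,\mathbf y)\,dz\,d\lambda .$$
Its Markov operator $K$ on $L^2(\pi(\cdot\mid\mathbf y))$ is a positive self-adjoint contraction. Let $N(t)$ be the rank of the spectral projection of $K$ for the interval $(e^{-t},1]$. When $K$ is compact, we list its eigenvalues with multiplicity as $1=\alpha_0>\alpha_1\ge\alpha_2\ge\cdots$. The first inequality is strict because $k>0$.

Suppose that $\Sigma_a$ is positive definite and $r=\operatorname{rank}X\ge1$. (If $X=0$, the chain produces independent draws.) Let the columns of the $p\times r$ matrix $O$ be an orthonormal basis of the row space of $X\Sigma_a^{-1/2}$, and set
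$$v_i=(2y_i-1)\,O^T\Sigma_a^{-1/2}\mathbf x_i\in\mathbb R^r .$$
Call $A\subseteq\{1,\dots,n\}$ *spanning* if $\{v_i:i\in A\}$ spans $\mathbb R^r$. For any $A$ and any $\zeta\in\mathbb C^r$, put
$$\mathcal B_A=\Big\{\sum_{i\in A}a_iv_i:\ a_i\in\mathbb C,\ \sum_{i\in A}|a_i|\le1\Big\},\qquad A(\zeta)=\{i:v_i^T\operatorname{Re}\zeta>0\}.$$
Thus $A(\zeta)$ lists the observations classified correctly in the direction $\operatorname{Re}\zeta$. Define
$$\mathcal B=\{\zeta\in\mathbb C^r:\zeta\in\mathcal B_{A(\zeta)}\},\qquad \kappa=\frac{\operatorname{vol}_{2r}(\mathcal B)}{(2\pi\nu)^r}.\tag{2.1}$$

The set $\mathcal B$ is a union of at most $2^n$ bounded convex sets, one for each value of $A(\zeta)$. It has interior points: choose $r$ linearly independent $v_i$, and take a small $\zeta$ whose real part has positive inner product with each of them. Hence $0<\kappa<\infty$. Neither $\beta_a$ nor the choice of $O$ affects $\kappa$.

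**Theorem 1.** *Let $\nu>0$, let $\Sigma_a$ be positive definite, and let $n,p,\mathbf y,\beta_a$ and $X\ne0$ be arbitrary. Then $K$ is compact and*
$$N(t)=\kappa t^{2r}+O(t^{2r-1}\log t)\qquad\text{as }t\to\infty.\tag{2.2}$$
*Consequently, there is a constant $C<\infty$ such that for all $j\ge2$,*
$$j^{-C}\exp\{-(j/\kappa)^{1/(2r)}\}\le\alpha_j\le j^{C}\exp\{-(j/\kappa)^{1/(2r)}\}.\tag{2.3}$$

*Proof.* Steps I–VI prove the upper bound in (2.2), Step VII proves the lower bound, and Step VIII deduces (2.3).

Functions are complex valued. The symbol ${}^T$ denotes transpose without conjugation, and ${}^*$ denotes the adjoint. The positive constants $c$ and $C$ depend only on $(\nu,X,\mathbf y,\beta_a,\Sigma_a)$ and may change from line to line. Statements involving $t$ are meant for all sufficiently large $t$.

**Step I: A reparametrization in $r$ dimensions.** Put
$$\theta=O^T\Sigma_a^{1/2}(\beta-\beta_a),\qquad u_i=(2y_i-1)z_i,\qquad b_i=(2y_i-1)\mathbf x_i^T\beta_a .$$
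Let $\mathbb P$ and $\mathbb E$ refer to the latent model *before* conditioning on the responses. Under $\mathbb P$, the vector $\theta$ has the standard normal density $\gamma$ on $\mathbb R^r$. After changing the signs of some $\varepsilon_i$,
$$u_i=v_i^T\theta+b_i+\varepsilon_i/\sqrt{\lambda_i}.$$
The augmented posterior is $\mathbb P(\cdot\mid E)$, where $E=\{u_i>0\text{ for all }i\}$.

The other $p-r$ whitened coordinates of $\beta$ are independent of $(\theta,u,\lambda)$. So $K$ annihilates all functions orthogonal to the functions of $\theta$, and we may restrict attention to functions of $\theta$. If $V$ is the matrix with rows $v_i^T$, then
$$\theta\mid u,\lambda\sim\mathcal N_r(m,\Gamma),\qquad\Gamma=(I+V^T\Lambda V)^{-1},\qquad m=\Gamma V^T\Lambda(u-b).$$

Let $L(\theta)=\mathbb P(E\mid\theta)=\prod_iF_\nu(v_i^T\theta+b_i)$ and $H=L^2(L\gamma\,d\theta)$. For an event $F$ determined by $(u,\lambda)$, define
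$$Q_F(f)=\mathbb E\big[1_F\,|\mathbb E(f(\theta)\mid u,\lambda)|^2\big].$$
The space $H$ is the posterior $L^2$ space with its norm rescaled, and $\langle Kf,f\rangle_H=Q_E(f)$.

For every $\nu>0$ and $s\in\mathbb R$,
$$F_\nu(s)\ge\Phi(-1)\,\mathbb P\big(\lambda_1\le(1+|s|)^{-2}\big)\ge c(1+|s|)^{-\nu},\tag{2.4}$$
where $\Phi$ is the standard normal CDF. Set $\ell=\lceil n\nu/4\rceil$ and $\omega(\theta)=(1+\theta^T\theta)^\ell$. Then $\omega^{-2}\le CL$, so $Uf=\gamma^{1/2}f/\omega$ defines a bounded map $U:H\to L^2(\mathbb R^r)$.

**Step II: A bound for $Q_F$ on localized functions.** Write $\zeta=\eta+\mathrm i\xi$ with $\eta,\xi\in\mathbb R^r$, and let $d\mu(\zeta)=\pi^{-r}d\eta\,d\xi$. A *window* is a Schwartz function $w$ on $\mathbb R^r$ with $\|w\|_2=1$. Put $w_\zeta(\theta)=w(\theta-2\eta)e^{\mathrm i\xi^T\theta}$. Plancherel's theorem in $\xi$ gives
$$\int|\langle g,w_\zeta\rangle|^2d\mu(\zeta)=\|g\|_2^2,\qquad g\in L^2(\mathbb R^r).\tag{2.5}$$

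Choose $\rho\ge1$ such that $|h|\le\rho$ whenever $h\in\mathbb C^r$ satisfies $\max_{i\in A}|v_i^Th|\le\sqrt{\nu/2}$ for some spanning $A$. We use the windows
$$w^{(D)}(\sigma)=\Big(\frac D{2\pi}\Big)^{r/4}e^{-D\sigma^T\sigma/4}\quad(D\ge1),\qquad w^\sharp(\sigma)\propto\exp\Big\{-\sum_{l=1}^r\cosh(\sigma_l/\rho)\Big\}.$$
For these windows, $f_\zeta=\omega\gamma^{-1/2}w_\zeta$ extends to an entire function of $\theta$. Below, $h\in\mathbb C^r$ is arbitrary for $w^{(D)}$, and $|h|\le\rho$ for $w^\sharp$. In the latter case, since $\cos1>1/2$,
$$|w^\sharp(\sigma+\mathrm i\operatorname{Im}h)|^2\le C\exp\Big\{-\sum_l\cosh(\sigma_l/\rho)\Big\}.$$

Let $\varphi$ be the $\mathcal N_r(m,\Gamma)$ density, extended to $\mathbb C^r$. Because $\Gamma\preceq I$, the product $f_\zeta\varphi$ has Gaussian decay in the strip $|\operatorname{Im}\theta|\le|h|$. We may therefore shift its contour of integration by $h$. A Gaussian integral gives
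$$\int\frac{|\varphi(\theta+h)|^2}{\varphi(\theta)}\,d\theta=\exp(h^*\Gamma^{-1}h).$$
The Cauchy–Schwarz inequality now yields
$$|\mathbb E(f_\zeta(\theta)\mid u,\lambda)|^2\le\exp\Big\{|h|^2+\sum_i\lambda_i|v_i^Th|^2\Big\}\,\mathbb E\big(|f_\zeta(\theta+h)|^2\mid u,\lambda\big).$$
At $\theta=2\eta-\operatorname{Re}h+\sigma$, direct substitution shows that
$$|f_\zeta(\theta+h)|^2\gamma(\theta)=|\omega(\theta+h)|^2\,|w(\sigma+\mathrm i\operatorname{Im}h)|^2\,e^{2\operatorname{Re}(\zeta^Th)+\sigma^T\operatorname{Re}h-|h|^2/2}.$$
Multiply the preceding inequality by $1_F$, take expectations, and condition on $\theta$. This gives our basic estimate:
$$Q_F(f_\zeta)\le C(1+|\zeta|+|h|)^{4\ell}\,e^{2\operatorname{Re}(\zeta^Th)}\int M_F(2\eta-\operatorname{Re}h+\sigma,h)\,W_h(\sigma)\,d\sigma,\tag{2.6}$$
where
$$M_F(\theta,h)=\mathbb E\big[1_Fe^{\sum_i\lambda_i|v_i^Th|^2}\mid\theta\big],\qquad W_h(\sigma)=(1+|\sigma|)^{4\ell}|w(\sigma+\mathrm i\operatorname{Im}h)|^2e^{\sigma^T\operatorname{Re}h+|h|^2/2}.$$

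Gaussian integration, and the double exponential decay of $w^\sharp$, give a constant $C_1$ such that
$$\int W_h\le Ce^{2D|h|^2},\qquad\int_{|\sigma|>4\sqrt{t/D}}W_0\le Ce^{-4t}\qquad\text{for }w^{(D)},\tag{2.7}$$
$$\int W_h\le C,\qquad\int_{|\sigma|>C_1\log t}W_h\le e^{-t^2}\qquad\text{for }w^\sharp.\tag{2.8}$$

Fix $\delta\in(0,1]$ with $\delta^2\max_i|v_i|^2\le\nu/4$. Take $h=-\delta\bar\zeta/|\zeta|$ in (2.6), or $h=0$ if $\zeta=0$. Since $\mathbb Ee^{\nu\lambda_i/4}=2^{\nu/2}$, we get for every $F$
$$Q_F(f_\zeta)\le C(1+|\zeta|)^{4\ell}e^{2D-2\delta|\zeta|},\tag{2.9}$$
where $D$ is read as $1$ for $w^\sharp$.

For $g\in L^2(\mathbb R^r)$, put $Sg=\int g\,\omega\gamma^{-1/2}\varphi\,d\theta$, a function of $(u,\lambda)$. By (2.5), and (2.9) with $F$ the whole sample space,
$$\mathbb E\|\omega\gamma^{-1/2}\varphi\|_2^2=\int\mathbb E|Sw_\zeta|^2d\mu(\zeta)<\infty .$$
So $S:L^2(\mathbb R^r)\to L^2(\mathbb P)$ is bounded, and $Q_F(f)=\|1_FSUf\|^2$.

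Apply Lemma A.1 to $1_FS$, and pull back the resulting subspace by $U$. For each $F$, each of our windows, and each $\Omega\subset\mathbb C^r$ of finite measure, we obtain a closed subspace of $H$ on which
$$Q_F(f)\le C\|f\|_H^2\int_{\Omega^c}Q_F(f_\zeta)\,d\mu(\zeta).\tag{2.10}$$
Its codimension is at most $\mu(\Omega)+2\Delta_w(\Omega)\le3\mu(\Omega)$, with $\Delta_w$ as in that lemma. The constant in (2.10) does not depend on $F$, $w$ or $\Omega$.

**Step III: A covering of the latent space.** Define the random index set
$$\mathcal J=\{i:u_i\sqrt{\lambda_i}>3\sqrt t\}.$$
Let $E'=E\cap\{\max_i\lambda_i\le16t/\nu\}$, and put
$$F_0=E\setminus E',\qquad F_1=E'\cap\{\mathcal J\text{ is spanning}\}.$$
For each nonspanning $J$, each $i\notin J$, and each $D\in\{1,2,4,\dots\}$ with $D\le32t/\nu$, define the event
$$F(J,i,D)=E'\cap\{\mathcal J=J;\ \ \lambda_l\le D\text{ for all }l\notin J;\ \ \lambda_i>D/2\text{ if }D>1\}.$$
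There are $O(\log t)$ such events. Together with $F_0$ and $F_1$ they cover $E$, as one sees by choosing $i\notin\mathcal J$ to maximize $\lambda_i$.

By (2.9), there is a constant $R$ such that
$$\int_{|\zeta|>Rt}Q_F(f_\zeta)\,d\mu(\zeta)\le e^{-2t}\tag{2.11}$$
for every $F$, both for $w^\sharp$ and for all $w^{(D)}$ with $D\le32t/\nu$. In the pointwise estimates below we may thus assume $|\zeta|\le Rt$. For the rest of this proof we also assume that all $v_i\ne0$, since deleting a zero row of $X$ does not change $K$.

Markov's inequality gives $\mathbb P(F_0\mid\theta)\le n2^{\nu/2}e^{-4t}$. Using (2.6) with $h=0$ and the window $w^{(1)}$, we get $Q_{F_0}(f_\zeta)\le e^{-3t}$. So for $F_0$ we take $\Omega=\emptyset$, and the integral in (2.10) is at most $2e^{-2t}$.

**Step IV: The nonspanning events.** Let $F=F(J,i,D)$, and use the window $w^{(D)}$. Choose a real unit vector $e_J$ orthogonal to all $v_l$ with $l\in J$. Let $h$ be a complex multiple of $e_J$ with
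$$|h|=\sqrt{t/D},\qquad\zeta^Th=-\sqrt{t/D}\,|e_J^T\zeta|.$$
On $F$ we have $\sum_l\lambda_l|v_l^Th|^2\le t\sum_l|v_l|^2$. By (2.6) and (2.7),
$$Q_F(f_\zeta)\le\exp\{Ct-2\sqrt{t/D}\,|e_J^T\zeta|\}.$$
Hence $Q_F(f_\zeta)\le e^{-3t}$ unless
$$|e_J^T\zeta|\le C\sqrt{tD}.\tag{2.12}$$

When $D>1$ there is a second restriction. Suppose $|v_i^T\theta+b_i|>9\sqrt{t/D}$. Then on $F$,
$$|\varepsilon_i|\ge\sqrt{\lambda_i}\,|v_i^T\theta+b_i|-\sqrt{\lambda_i}\,u_i>(9/\sqrt2-3)\sqrt t>3\sqrt t,$$
and so $M_F(\theta,0)\le2e^{-9t/2}$. Use (2.6) with $h=0$, together with the tail bound in (2.7). It follows that $Q_F(f_\zeta)\le e^{-3t}$ unless
$$|2v_i^T\eta+b_i|\le(9+4|v_i|)\sqrt{t/D}.\tag{2.13}$$

Let $\Omega$ consist of those $\zeta$ with $|\zeta|\le Rt$ that satisfy (2.12) and, if $D>1$, also (2.13). In either case one linear coordinate of $\xi$ is confined to an interval of length $C\sqrt{tD}$, and one linear coordinate of $\eta$ to an interval of length $C\sqrt{t/D}$. Therefore
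$$\mu(\Omega)\le Ct^{2r-1},$$
uniformly in $D$. By (2.11), the integral in (2.10) is at most $2e^{-2t}$.

**Step V: The spanning event.** For $F_1$ we use the window $w^\sharp$. Choose $C_2$ so that, for every $i$,
$$v_i^T\eta<-C_2\log t,\quad|\sigma|\le C_1\log t,\quad|h|\le\rho\quad\Longrightarrow\quad v_i^T(2\eta-\operatorname{Re}h+\sigma)+b_i\le-\log t.\tag{2.14}$$
Put $\tau=t+(4\ell+n\nu/2+2r+1)\log t$ and
$$\Omega_1=\frac\tau{\sqrt{2\nu}}\,\mathcal B\ \cup\ \bigcup_{i=1}^n\{\zeta:|\zeta|\le Rt,\ |v_i^T\eta|\le C_2\log t\}.$$
The first set has $\mu$-measure $\kappa\tau^{2r}$, and each of the others has measure $O(t^{2r-1}\log t)$. Moreover, $\Omega_1$ is a union of at most $2^n+n$ convex subsets of a ball of radius $O(t)$. Lemma A.1 therefore gives
$$\mu(\Omega_1)+2\Delta_{w^\sharp}(\Omega_1)\le\kappa t^{2r}+Ct^{2r-1}\log t.\tag{2.15}$$

Fix $\zeta\notin\Omega_1$ with $|\zeta|\le Rt$, and let $A=A(\zeta)$. For $|h|\le\rho$ we always have $M_{F_1}\le e^{Ct}$, because $F_1\subseteq E'$. By (2.8), the region $|\sigma|>C_1\log t$ contributes at most $e^{Ct-t^2}$ to the integral in (2.6). On the remaining region, (2.14) shows that $M_{F_1}$ is evaluated only at points $\theta$ with
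$$v_i^T\theta+b_i\le-\log t\qquad\text{for all }i\notin A.\tag{2.16}$$

*Case 1: $A$ is not spanning.* On $F_1$ there is some $i\in\mathcal J\setminus A$, and (2.16) forces $\varepsilon_i>3\sqrt t$. Thus $M_{F_1}(\theta,0)\le ne^{-9t/2}$. Taking $h=0$ in (2.6) gives $Q_{F_1}(f_\zeta)\le e^{-3t}$.

*Case 2: $A$ is spanning.* The point $\zeta$ lies outside the compact convex set $(\tau/\sqrt{2\nu})\mathcal B_A$, and
$$\sup_{\zeta'\in\mathcal B_A}\operatorname{Re}(\zeta'^Th)=\max_{i\in A}|v_i^Th|.$$
By separation and rescaling, there is an $h\in\mathbb C^r$ with
$$\max_{i\in A}|v_i^Th|=\sqrt{\nu/2},\qquad2\operatorname{Re}(\zeta^Th)\le-\tau .$$
The definition of $\rho$ ensures that $|h|\le\rho$. The pairs $(u_i,\lambda_i)$ are independent given $\theta$, so under (2.16),
$$M_{F_1}(\theta,h)\le\prod_{i\in A}\mathbb E\big[e^{\nu\lambda_i/2}1_{\{\lambda_i\le16t/\nu\}}\big]\prod_{i\notin A}\mathbb E\big[e^{\rho^2|v_i|^2\lambda_i}\,\Phi(-\sqrt{\lambda_i}\log t)\big].$$
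Each factor in the first product is a constant times $t^{\nu/2}$, since the exponential cancels the one in the gamma density. Each factor in the second product is at most $1$ for large $t$, since $\Phi(-s)\le e^{-s^2/2}$ for $s\geq0$. Hence
$$Q_{F_1}(f_\zeta)\le Ct^{4\ell+n\nu/2}e^{-\tau}=Ct^{-2r-1}e^{-t}.$$

The two cases and (2.11) show that $\int_{\Omega_1^c}Q_{F_1}(f_\zeta)\,d\mu\le Ct^{-1}e^{-t}$.

**Step VI: The upper bound for $N(t)$.** Intersect the subspaces supplied by (2.10) for all the events in the covering. On the intersection,
$$Q_E(f)\le C\big(t^{-1}e^{-t}+e^{-2t}\log t\big)\|f\|_H^2\le e^{-t}\|f\|_H^2 .$$
So $N(t)$ is at most the codimension of this intersection. By Step IV and (2.15),
$$N(t)\le\kappa t^{2r}+Ct^{2r-1}\log t .$$
In particular, $N(t)$ is always finite and $K$ is compact.

**Step VII: The lower bound for $N(t)$.** Define a contraction $P$ from $L^2(\gamma)$ to the square integrable functions of $(u,\lambda)$ by
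$$Pf=1_E\,\mathbb E(f(\theta)\mid u,\lambda),\qquad\text{so that}\qquad P^*T=\mathbb E(1_ET\mid\theta).$$
Let $\Pi$ be the spectral projection of $P^*P$ for $(e^{-t},1]$. Since $L\le1$, every nonzero $f$ in its range satisfies
$$Q_E(f)>e^{-t}\|f\|_{L^2(\gamma)}^2\ge e^{-t}\|f\|_H^2 .$$
Hence $N(t)\ge\operatorname{rank}\Pi$. We also have $\|(I-\Pi)P^*\|\le e^{-t/2}$.

Let $\psi_\zeta(\theta)=\exp(\zeta^T\theta-|\eta|^2)$, which equals $\gamma^{-1/2}w^{(1)}_\zeta$. Then $|\psi_\zeta|^2\gamma$ is the $\mathcal N_r(2\eta,I)$ density. Applying (2.5) to an orthonormal basis of the range of $\Pi$ gives
$$\operatorname{rank}\Pi=\int\|\Pi\psi_\zeta\|_{L^2(\gamma)}^2\,d\mu(\zeta).\tag{2.17}$$
We will show that the integrand is close to $1$ on a set of the required measure.

Put $\tau'=t-(n+2n\nu+2)\log t$. Choose $C_3$ so that $v_i^T\eta>C_3\log t$ and $|\theta-2\eta|\le\log t$ together imply $v_i^T\theta+b_i\ge3\sqrt\nu\log t$. The set
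$$\Omega'=\Big\{\zeta\in\frac{\tau'}{\sqrt{2\nu}}\,\mathcal B:\ |v_i^T\eta|>C_3\log t\text{ for all }i\Big\}$$
has $\mu(\Omega')\ge\kappa t^{2r}-Ct^{2r-1}\log t$.

Fix $\zeta\in\Omega'$ and let $A=A(\zeta)$. Write $\zeta=\sum_{i\in A}a_iv_i$ with $\sqrt{2\nu}\sum_{i\in A}|a_i|\le\tau'$. Using the functions $g_a$ and $g_-$ of Lemma B.1, define
$$T_\zeta=e^{-|\eta|^2}\prod_{i\in A}e^{-a_ib_i}g_{a_i}(u_i,\lambda_i)\prod_{i\notin A}g_-(u_i,\lambda_i).$$
This variable vanishes outside $E$. Conditional independence and Lemma B.1 give
$$\mathbb E|T_\zeta|^2\le Ct^{n+2n\nu}e^{\tau'}=Ct^{-2}e^t,\qquad P^*T_\zeta=\psi_\zeta\,q,$$
where
$$q(\theta)=\prod_{i\in A}q_{a_i}(v_i^T\theta+b_i)\prod_{i\notin A}q_-(v_i^T\theta+b_i).$$

We have $|q|\le2^n$ everywhere. If $|\theta-2\eta|\le\log t$, then $|\theta|\le Ct$, and Lemma B.1 shows that every factor of $q$ is $1+O(1/t)$. The complementary set has $\mathcal N_r(2\eta,I)$ probability $O(t^{-2})$. Therefore $\|P^*T_\zeta-\psi_\zeta\|\le C/t$ in $L^2(\gamma)$, and
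$$\|(I-\Pi)\psi_\zeta\|\le\|\psi_\zeta-P^*T_\zeta\|+e^{-t/2}(\mathbb E|T_\zeta|^2)^{1/2}\le C/t .$$
By (2.17),
$$N(t)\ge(1-Ct^{-2})\,\mu(\Omega')\ge\kappa t^{2r}-Ct^{2r-1}\log t .$$
This completes the proof of (2.2).

**Step VIII: From the counting function to the eigenvalues.** By (2.2), every $t_j=-\log\alpha_j$ is finite, $t_j\to\infty$, and
$$(N(t)/\kappa)^{1/(2r)}=t+O(\log t).$$
Since $N(t_j)\le j<N(t_j+1)$, we get $(j/\kappa)^{1/(2r)}=t_j+O(\log t_j)$. Hence $t_j=(j/\kappa)^{1/(2r)}+O(\log j)$, which is (2.3). $\square$

A reversible ergodic chain is geometrically ergodic if and only if its operator has norm less than one on the mean zero functions [19, 20]. Since $\alpha_1<1$, we obtain the following corollary, which contains Theorem 1 and Corollary 1 of [17].

**Corollary 1.** *For all $\nu>0$, $X$, $\mathbf y$, $\beta_a$ and positive definite $\Sigma_a$, we have $\sum_j\alpha_j^s<\infty$ for every $s>0$. In particular, the DA chain is trace class and geometrically ergodic.*

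## 3 Faster eigenvalue decay for the sandwich chain

The sandwich, or Haar PX-DA, construction [11, 16] rescales $z$ between the two steps of Algorithm 1.

> **Algorithm 2: One iteration of the robit sandwich algorithm**
>
> 1. Draw $(z,\lambda)$ as in the first step of Algorithm 1.
> 2. Draw $\vartheta>0$ from the density proportional to $\vartheta^{n-1}\pi(\vartheta z\mid\lambda,\mathbf y)$, and replace $z$ by $\vartheta z$.
> 3. Draw the next state as in the second step of Algorithm 1.

When $\beta_a=0$, the middle step is the gamma draw used in [17, 21], namely
$$\vartheta^2\sim\mathrm{Gamma}\Big(\frac n2,\ \frac12z^T(\Lambda^{-1}+X\Sigma_a^{-1}X^T)^{-1}z\Big).$$

**Theorem 2.** *Under the assumptions of Theorem 1, the Markov operator of Algorithm 2 is positive and compact. There are constants $c,C>0$ such that its ordered eigenvalues satisfy*
$$\alpha_j^\star\le C\exp\{-cj^{2/(3r)}\}.$$
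*Consequently, $\alpha_j^\star/\alpha_j^M\to0$ as $j\to\infty$, for every fixed $M>0$.*

*Proof.* We use Steps I and II above, which allow zero rows in $X$. Under $\mathbb P$ we have $u\mid\lambda\sim\mathcal N_n(b,\Xi)$, where $\Xi=\Lambda^{-1}+VV^T$. Put
$$\varrho=(u^T\Xi^{-1}u)^{1/2},\qquad\hat u=u/\varrho .$$
The middle step redraws $\varrho$ from its conditional law given $(\hat u,\lambda)$, and $E$ is determined by $\hat u$. The quadratic form of the sandwich operator on $H$ is therefore
$$Q^\star(f)=\mathbb E\big[1_E\,|\mathbb E(f(\theta)\mid\hat u,\lambda)|^2\big].$$
The map $g\mapsto1_E\,\mathbb E(Sg\mid\hat u,\lambda)$ is bounded, so (2.10) also holds with $Q^\star$ in place of $Q_F$.

We have $b=V\theta_a$ with $\theta_a=O^T\Sigma_a^{1/2}\beta_a$. Woodbury's identity gives $V^T\Xi^{-1}V=I-\Gamma$ and
$$m=\varrho\hat m-(I-\Gamma)\theta_a,\qquad\hat m=V^T\Xi^{-1}\hat u .$$
By Cauchy–Schwarz, $(\eta^T\hat m)^2\le\eta^T(I-\Gamma)\eta$ for all real $\eta$. In particular, $|\hat m|\le1$.

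Given $(\hat u,\lambda)$, the density of $\varrho$ is proportional to $\varrho^{n-1}\exp(-\varrho^2/2+\varrho\,\hat m^T\theta_a)$ on $(0,\infty)$. Since $|\hat m^T\theta_a|\le|\theta_a|$,
$$\mathbb E(e^{s\varrho}\mid\hat u,\lambda)\le Ce^{s^2/2+C|s|}\qquad(s\in\mathbb R),$$
uniformly in $(\hat u,\lambda)$. Hence the entire function
$$\Psi(\zeta)=\mathbb E(e^{\zeta^T\theta}\mid\hat u,\lambda)=e^{\zeta^T\Gamma\zeta/2}\,\mathbb E(e^{\zeta^Tm}\mid\hat u,\lambda)$$
satisfies
$$|\Psi(\zeta)|\le C\exp\{|\eta|^2/2+C|\eta|-\xi^T\Gamma\xi/2\}.\tag{3.1}$$

Use the window $w^{(1)}$, for which $\mathbb E(f_\zeta(\theta)\mid\hat u,\lambda)=e^{-|\eta|^2}\omega(\partial_\zeta)\Psi(\zeta)$. The exponent in (3.1) varies by $O(1)$ on the polydisc of radius $(1+|\zeta|)^{-1}$ about $\zeta$. Cauchy's derivative estimates therefore give
$$Q^\star(f_\zeta)\le C(1+|\zeta|)^{4\ell}e^{-|\eta|^2+C|\eta|}\,\mathbb Ee^{-\xi^T\Gamma\xi}.$$
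For real $h$ we have $\xi^T\Gamma\xi\ge2\xi^Th-h^T\Gamma^{-1}h$. Taking $h=\delta\xi/|\xi|$ shows that $\mathbb Ee^{-\xi^T\Gamma\xi}\le Ce^{-2\delta|\xi|}$. Thus
$$Q^\star(f_\zeta)\le C\exp\{-|\eta|^2/2-\delta|\xi|\}.$$

Take $\Omega=\{\zeta:|\eta|^2/2+\delta|\xi|\le4t\}$ in (2.10). Then $\mu(\Omega)\le Ct^{3r/2}$, and the integral over $\Omega^c$ is at most $Ce^{-2t}$. For large $t$, it follows that $Q^\star(f)\le e^{-t}\|f\|_H^2$ on a subspace of codimension at most $Ct^{3r/2}$. This proves compactness and the eigenvalue bound. The last assertion follows from (2.3), because $2/(3r)>1/(2r)$. $\square$

We do not claim that the exponent $2/(3r)$ is optimal.

## 4 Failure of geometric ergodicity under improper priors

Now take the prior density proportional to $\exp\{-\frac12(\beta-\beta_a)^T\Sigma_a(\beta-\beta_a)\}$, with $\Sigma_a$ only positive semidefinite. This includes the flat prior, and the common choice of a flat prior on the intercept alone.

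If the posterior is proper, the kernels of $X$ and $\Sigma_a$ intersect trivially, since otherwise the posterior density would be invariant under translations along a line. Algorithm 1 is then well defined.

**Theorem 3.** *Let $\nu>0$, let $\Sigma_a$ be positive semidefinite, and suppose that the posterior is proper. The following are equivalent:*

1. *$\Sigma_a$ is positive definite;*
2. *$K$ is trace class;*
3. *$K$ is compact;*
4. *the DA chain is geometrically ergodic.*

The obstruction is the one identified by Jarner and Tweedie [12]: a chain that takes steps of order one cannot converge geometrically to a target with polynomial tails. Slow mixing of DA samplers for binary regression with heavy-tailed priors is also discussed in [9].

*Proof.* Corollary 1 and the remark before it give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Suppose now that $\Sigma_a$ is singular. In this proof, expectations and variances refer to the augmented posterior.

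Choose $\beta_0\in\ker\Sigma_a$ and an index $i$ such that the linear function $a(\beta)=(2y_i-1)\mathbf x_i^T\beta$ has $a(\beta_0)=1$. Let $\bar G(s)$ be the posterior probability that $a(\beta)>s$. Integrating (2.4) over the unit ball about $2s\beta_0$ gives
$$\bar G(s)\ge cs^{-n\nu}\qquad\text{for large }s.\tag{4.1}$$

Assume that the chain is geometrically ergodic. By [19, 20], there is a $d>0$ such that
$$d\operatorname{Var}(f)\le\mathrm E\operatorname{Var}(f\mid z,\lambda)$$
for all square integrable $f$. Take $f=\min\{1,(a-s)_+\}$, where $s>0$ and $\bar G(s)\le1/2$. By Cauchy–Schwarz, $\operatorname{Var}(f)\ge\frac12\mathrm Ef^2$.

Given $(z,\lambda)$, the variable $a$ is normal with variance
$$\mathbf x_i^T(X^T\Lambda X+\Sigma_a)^{-1}\mathbf x_i\le1/\lambda_i .$$
Use the Gaussian Poincaré inequality when $\lambda_i\ge\epsilon$, and bound the variance by the second moment otherwise. This gives
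$$\mathrm E\operatorname{Var}(f\mid z,\lambda)\le\epsilon^{-1}\{\bar G(s)-\bar G(s+1)\}+\mathrm E\big[f^21_{\{\lambda_i<\epsilon\}}\big].$$

Given $(\beta,\mathbf y)$, the density of $\lambda_i$ is its prior density multiplied by $\Phi(a\sqrt{\lambda_i})/F_\nu(a)$. This ratio is at most $2$ when $a\ge0$. So we can fix $\epsilon>0$, independent of $s$, for which the last term above is at most $\frac d4\mathrm Ef^2$. Since $\mathrm Ef^2\ge\bar G(s+1)$, we obtain
$$(1+d\epsilon/4)\,\bar G(s+1)\le\bar G(s)$$
for all large $s$. Thus $\bar G$ decays exponentially, contradicting (4.1). $\square$

## 5 Illustrations

### 5.1 Low-dimensional setting: a single predictor

Let $p=1$ and $X\neq0$, so that $v_i=(2y_i-1)x_i/\sqrt{\Sigma_a}$. Put $v_+=\max_i(v_i)_+$ and $v_-=\max_i(-v_i)_+$. Up to a null set, $\mathcal B$ consists of a right half-disc of radius $v_+$ and a left half-disc of radius $v_-$. Therefore
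$$\kappa=\frac{v_+^2+v_-^2}{4\nu},\qquad\log\alpha_j=-2\sqrt{\frac{\nu j}{v_+^2+v_-^2}}+O(\log j).$$
Whatever the sample size, the leading term is determined by at most two observations.

### 5.2 High-dimensional setting: full row rank

Let $\operatorname{rank}X=n\le p$, and put $G=X\Sigma_a^{-1}X^T$. The only spanning set is $\{1,\dots,n\}$. Substitute $\zeta=\sum_i(2y_i-1)a_iv_i$ in (2.1). The real Jacobian is $\det G$, and the unit $\ell^1$ ball of $\mathbb C^n$ has volume $(2\pi)^n/(2n)!$. If $a$ is uniformly distributed on that ball, then
$$\kappa=\frac{\det G}{\nu^n(2n)!}\ P\big\{(2y_i-1)(G\operatorname{Re}a)_i>0\text{ for all }i\big\}.$$
The probability equals $2^{-n}$ when $G$ is diagonal. The exponent in (2.3) is $1/(2n)$, however large $p$ may be.

## Appendix A: A phase space counting bound

For a window $w$ and a measurable set $\Omega\subset\mathbb C^r$ of finite measure, put
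$$\Delta_w(\Omega)=\int_\Omega\int_{\Omega^c}|\langle w_\zeta,w_{\zeta'}\rangle|^2\,d\mu(\zeta')\,d\mu(\zeta).$$
By (2.5), $\Delta_w(\Omega)\le\mu(\Omega)$. The eigenvalue count for the operator $B$ in the next proof is standard [1, 18].

**Lemma A.1.** *There is a closed subspace $\mathcal V\subseteq L^2(\mathbb R^r)$ of codimension at most $\mu(\Omega)+2\Delta_w(\Omega)$ such that, for every bounded operator $S$ from $L^2(\mathbb R^r)$ to a Hilbert space,*
$$\|Sg\|^2\le4\|g\|^2\int_{\Omega^c}\|Sw_\zeta\|^2\,d\mu(\zeta),\qquad g\in\mathcal V.$$
*If $\Omega$ is a union of $M$ convex subsets of a ball of radius $s$, then $\Delta_w(\Omega)\le C_wMs^{2r-1}$, where $C_w$ depends only on $w$ and $r$.*

*Proof.* Define $Bg=\int_\Omega\langle g,w_\zeta\rangle w_\zeta\,d\mu(\zeta)$. By (2.5), $0\le B\le I$, and $I-B$ is the corresponding weak integral over $\Omega^c$. Also,
$$\operatorname{tr}B=\mu(\Omega),\qquad\operatorname{tr}B(I-B)=\Delta_w(\Omega).$$
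Let $\mathcal V$ be the spectral subspace of $B$ for $[0,1/2]$. The bound on its codimension follows from the inequality $1_{\{x>1/2\}}\le x+2x(1-x)$ on $[0,1]$.

Each $g\in\mathcal V$ equals $(I-B)g'$ for some $g'$ with $\|g'\|\le2\|g\|$. Hence
$$\|Sg\|\le\int_{\Omega^c}|\langle g',w_\zeta\rangle|\,\|Sw_\zeta\|\,d\mu(\zeta).$$
Cauchy–Schwarz and (2.5) give the stated inequality.

For the last assertion, write
$$\Delta_w(\Omega)=\int|\langle w,w_\zeta\rangle|^2\,\mu\big(\Omega\setminus(\Omega-\zeta)\big)\,d\mu(\zeta).$$
If $\Omega_0$ is convex, then $\Omega_0\setminus(\Omega_0-\zeta)$ meets each line parallel to $\zeta$ in a set of length at most $|\zeta|$. Summing over the convex pieces gives $\mu(\Omega\setminus(\Omega-\zeta))\le CMs^{2r-1}|\zeta|$. Since $w$ is a Schwartz function, $\langle w,w_\zeta\rangle$ decays faster than any power of $|\zeta|$, and the claim follows. $\square$

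## Appendix B: Nearly unbiased estimators supported on a half-line

Let $\mathbb E_s$ denote expectation when $u=s+\varepsilon/\sqrt\lambda$, with independent $\varepsilon\sim\mathcal N(0,1)$ and $\lambda\sim\mathrm{Gamma}(\nu/2,\nu/2)$.

**Lemma B.1.** *For all sufficiently large $t$ and all $a\in\mathbb C$ with $\sqrt{2\nu}\,|a|\le t$, there are functions $g_a(u,\lambda)$ and $g_-(u,\lambda)$ that vanish for $u\le0$ and have the following properties for all $s\in\mathbb R$. The constants and the threshold for $t$ depend only on $\nu$.*

*(i) $\mathbb E_s|g_a|^2\le Ct\,e^{\sqrt{2\nu}|a|}\,|e^{as}|^2$ and $\mathbb E_sg_a=e^{as}q_a(s)$, where $|q_a(s)|\le2$. If $s\ge3\sqrt\nu\log t$, then $|q_a(s)-1|\le C/t$.*

*(ii) $\mathbb E_s|g_-|^2\le Ct^{2\nu}$ and $\mathbb E_sg_-=q_-(s)$, where $|q_-(s)|\le2$ and $|q_-(s)-1|\le|s|/t^2$.*

*Proof.* (i) Put $\lambda_a=\max\{1,|a|\sqrt{2/\nu}\}$ and $\chi(u)=\exp(-t^2e^{-u/\sqrt\nu})$. Define
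$$g_a(u,\lambda)=1_{\{u>0\}}\,\chi(u)\,e^{au-a^2/(2\lambda)}\,\frac{1_{\{\lambda\ge\lambda_a\}}}{\mathbb P(\lambda\ge\lambda_a)} .$$
For $\lambda\ge\lambda_a$,
$$\mathbb E_s\big(|e^{au-a^2/(2\lambda)}|^2\mid\lambda\big)=|e^{as}|^2e^{|a|^2/\lambda}\le|e^{as}|^2e^{\sqrt{\nu/2}\,|a|}.\tag{B.1}$$
Integrating the gamma density over $[\lambda_a,\lambda_a+1]$ gives
$$\mathbb P(\lambda\ge\lambda_a)\ge c\lambda_a^{-1}e^{-\nu\lambda_a/2}\ge ct^{-1}e^{-\sqrt{\nu/2}\,|a|}.$$
Since $0\le\chi\le1$ on the real line, the second moment bound follows.

For complex $x$ with $|\operatorname{Im}x|\le\sqrt{\nu/2}$, the number $e^{-x/\sqrt\nu}$ has positive real part. On this strip, therefore,
$$|\chi(x)|\le1,\qquad|1-\chi(x)|\le t^2e^{-\operatorname{Re}x/\sqrt\nu}.$$
If $\lambda\ge\lambda_a$, then $|a/\lambda|\le\sqrt{\nu/2}$, and a contour shift gives
$$\mathbb E_s\big(\chi(u)e^{au-a^2/(2\lambda)}\mid\lambda\big)=e^{as}\,\mathbb E\big(\chi(s+a/\lambda+\varepsilon/\sqrt\lambda)\mid\lambda\big).$$
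The last expectation has modulus at most $1$. As $\lambda\ge1$, it differs from $1$ by at most $Ct^2e^{-s/\sqrt\nu}$. This is at most $C/t$ when $s\ge3\sqrt\nu\log t$.

It remains to insert the indicator $1_{\{u>0\}}$. For $u\le0$ we have $\chi(u)\le e^{-t^2}$. By (B.1) and Cauchy–Schwarz, inserting the indicator changes the conditional mean by at most $e^{-t^2+t/4}|e^{as}|\le|e^{as}|/t$. Averaging over $\lambda\ge\lambda_a$ proves (i).

(ii) Take
$$g_-(u,\lambda)=\frac{2\cdot1_{\{u>0,\ \lambda\le t^{-4}\}}}{\mathbb P(\lambda\le t^{-4})}.$$
Its second moment is at most $4/\mathbb P(\lambda\le t^{-4})\le Ct^{2\nu}$. Its mean is $q_-(s)=\mathbb E\big(2\Phi(s\sqrt\lambda)\mid\lambda\le t^{-4}\big)$. The bounds on $q_-$ follow from $|2\Phi(x)-1|\le\min\{1,|x|\}$. $\square$
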